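# When Do Transformers Become Bayesian In-Context: One Training Demonstration Beats Many

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer transformer can infer the hidden causal tree of a Markov chain from in-context demonstrations by Bayesian Model Averaging (BMA). It does so when its key-query block equals $\log\pi$, the logarithm of the transition kernel. We ask how the number $L$ of demonstrations in the *training* prompts decides whether this block is learned. For population gradient flow on the next-token loss, we prove three results. (1) With $L=1$, training converges exponentially fast to BMA, for every positive kernel and from every initialization. (2) With large $L$ and a fast-mixing kernel, training quickly reaches near-optimal loss, but it learns a max-margin score and keeps it for exponentially long. It reaches BMA at time $\exp((\mathcal E^\star+o(1))L)$, where $\mathcal E^\star$ is the error exponent of BMA itself. (3) The max-margin score can be an arbitrarily worse in-context learner. For Dirichlet($\alpha$) kernels on large vocabularies, it is asymptotically linear in $\pi$ and its error exponent is below one bit per demonstration, whereas that of BMA is at least $\log(1/\alpha)-O(1)$.

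## 1 Introduction

In-context learning is often explained as Bayesian inference. Wei, Chen, He and Yang (henceforth Wei et al.) give a setting in which this explanation can be checked weight by weight. Several sequences share a hidden random tree, and each token is drawn from a kernel $\pi$ given its parent. They construct a transformer whose attention is the posterior over parents, and find that trained weights resemble the construction. They also report, without an explanation, that models trained with fewer demonstrations generalize better (their Figure 5).

**The Gap Between Loss and Algorithm.** Their analysis of training concerns the gradient at initialization, so it does not say where training ends. Low loss does not settle this either. With many demonstrations, a whole cone of scoring rules finds the parent almost without error, and BMA is only one of them. This leads to the question

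*How many demonstrations should a training prompt contain for the learned algorithm to be Bayesian?* $\quad(\star)$

**Our Approach.** We follow the gradient flow of their key-query block to convergence. We judge the learned block by its distance to the Bayesian one, and by how fast its error decays as demonstrations are added at test time.

**Main Contributions.** **(1) One-Shot Training:** A Lyapunov function gives global convergence to BMA, although the loss is not convex (Theorem 1). **(2) Many-Shot Training:** We identify the rule that is learned first (Theorem 2), prove that BMA eventually replaces it, and find the exact exponent of the delay (Theorem 3). **(3) Cost at Test Time:** On the random kernels of Wei et al., the first rule needs more demonstrations than BMA at every attention temperature, by a factor that can be arbitrarily large (Theorem 4).

## 2 Preliminary

### 2.1 Task Setup

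Fix $H\ge3$ and a kernel $\pi$ on $[d]$ whose entries are positive and whose rows are not all equal. We also view $\pi$ as the matrix with entries $\pi(y|s)$ at $(s,y)$. Its stationary law is $\mu$.

A tree $\mathcal G$ is drawn by choosing $\mathrm{pa}(h)$ uniformly from $[h-1]$, independently for $2\le h\le H$. Given $\mathcal G$, the sequences $x^1,\dots,x^{L+1}$ are independent, with $x_1^l\sim\mu$ and $x_h^l\sim\pi(\cdot|x^l_{\mathrm{pa}(h)})$. The first $L$ are demonstrations, and the last is predicted token by token.

### 2.2 Model Architecture

We use the model of Theorem 3 and Eq. (52) of Wei et al. The first layer copies the demonstrations, the value map is $\pi$, and the key-query block $W\in\mathbb R^{d\times d}$ is trained. At position $h$, write $\pi_j=\pi(\cdot|x_j^{L+1})$ for $j<h$. The scores, attention weights and prediction are

$$S_j=\sum_{l=1}^LW(x_j^l,x_h^l),\qquad a=\mathrm{softmax}(S),\qquad f=\sum_{j<h}a_j\pi_j .$$

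Up to an additive constant, the next-token cross-entropy is $F_L$ below. Training is its gradient flow:

$$F_L(W)=\sum_{h=3}^H\mathbb E\,\mathrm{KL}(\pi_{\mathrm{pa}(h)}\,\|\,f),\qquad \dot W(t)=-\nabla F_L(W(t)).$$

**Goal: Recovering the Bayesian Score.** Call $W$ *Bayesian* if it differs from the entrywise logarithm $\log\pi$ by a constant in each column. Let $W^\star$ be the Bayesian matrix with the same column sums as $W(0)$.

An *instance* is a pair $g=(\mathcal G,h)$ with $h\ge3$. We write $p=\mathrm{pa}(h)$, and $\mathbb E_g$ for expectation given the tree. A *rival* is an index $j<h$ other than $p$. For a single sequence, put

$$X_j=W(x_p,x_h)-W(x_j,x_h),\qquad \Delta_{g,j}=\mathbb E_g\big[(e_{x_p}-e_{x_j})e_{x_h}^\top\big],$$

so that $\mathbb E_gX_j=\langle W,\Delta_{g,j}\rangle$. Call $W$ *consistent* if all these means are positive.

A trained block can be tested with any number $n$ of demonstrations. Let $\mathrm{err}_n(W)$ be the expected number of positions at which some rival scores at least as high as the parent. Its *error exponent* is

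$$\mathcal E(W)=-\lim_{n\to\infty}\tfrac1n\log\mathrm{err}_n(W).$$

Multiplying $W$ by a positive number, that is, changing the temperature, does not change $\mathcal E(W)$.

**Lemma 1.** *(a) At $W^\star$ the attention is the posterior of the parent, so $W^\star$ minimizes every $F_L$. The flow preserves column sums.*

*(b) We have $\mathcal E(W)=\min_{g,j}\sup_{\lambda\ge0}\{-\log\mathbb E_ge^{-\lambda X_j}\}$, and $\mathcal E$ is continuous at every consistent $W$. The matrix $W^\star$ is consistent, and $\mathcal E(W)\le\mathcal E^\star:=\mathcal E(W^\star)\in(0,\infty)$ for all $W$.*

The posterior formula is Lemma 1 of Wei et al. See Appendix C.1 for the proof.

## 3 Does Training Find Bayesian Model Averaging?

### 3.1 One Demonstration Gives Global Convergence

The loss is bounded and not constant, so it is not convex. Nevertheless, one-shot training cannot get stuck.

**Theorem 1.** *Let $L=1$. For every $\pi$, $H$ and $W(0)$, there are $C,c>0$ such that*

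$$\|W(t)-W^\star\|\le Ce^{-ct}\quad\text{for all }t\ge0.$$

*Gradient descent with a small enough constant step size also converges geometrically to $W^\star$.*

*Proof Sketch.* When $L=1$, the direction $e^{W^\star-W}$, taken entrywise, moves the prediction straight toward the Bayesian prediction on every prompt at once. This makes the Itakura–Saito divergence between $e^{W^\star}$ and $e^W$ a Lyapunov function. The full proof is in Appendix C.3. $\square$

> **Takeaway 1.** Training with one demonstration yields BMA for every number of test demonstrations.

### 3.2 What Algorithm Do Many Demonstrations Teach?

Define the max-margin score

$$W_{\rm mm}=\arg\min\{\|W\|:\ \langle W,\Delta_{g,j}\rangle\ge1\text{ for all }g,j\}.$$

It exists because $W^\star$ is consistent. To follow the flow from zero we need a mixing condition. Let $r(s,y)=\pi(y|s)/\mu(y)$, and let $\tilde\pi$ be the time reversal of $\pi$. Put

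$$M=\max r,\qquad b=(\mu\otimes\mu)\{r\le\tfrac12\},\qquad \omega=\max\mu/\min\mu .$$

Let $\eta$ be the least number such that every row of $\pi^2$ and of $\tilde\pi\pi$ is entrywise at least $(1-\eta)\mu$.

**Assumption 1** (Fast mixing). *$b>0$ and $\sigma:=\sqrt{\omega\eta}\le b/(128H^2M^2)$.*

Section 4 shows that large Dirichlet kernels satisfy this.

**Theorem 2.** *Let Assumption 1 hold and $W(0)=0$. For every $\delta>0$ there are $T,c>0$ such that, for all large $L$ and all $t$ with $T\le L^2t\le e^{cL}$,*

$$F_L(W(t))\asymp\frac1{L^2t},\qquad \Big\|\frac{2L}{\log(L^2t)}\,W(t)-W_{\rm mm}\Big\|\le\delta .$$

*Proof Sketch.* Weights slightly larger than $1/L$ already saturate the softmax. At that scale the loss depends mainly on the mean score gaps $\langle W,\Delta_{g,j}\rangle$. The problem therefore behaves like separable classification, although its true minimizer is finite. The full proof is in Appendix C.4. $\square$

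In particular, let $1\le t_L\le e^{o(L)}$. Then the training loss tends to its optimum, but $W(t_L)\to0$. On a test prompt with a fixed number of demonstrations, the attention tends to uniform. Rescaling can repair the size of $W$, but not its direction: $\mathcal E(W(t_L))\to\mathcal E(W_{\rm mm})$.

> **Takeaway 2.** Many-shot training solves the training task with a max-margin rule.

### 3.3 The Time to Become Bayesian

**Theorem 3.** *Fix $\pi$, $H$ and an initialization $W(0)$ that is not Bayesian.*

*(a) For every $\theta<\mathcal E^\star$ there is $\rho>0$ such that, for all large $L$,*

$$\|W(t)-W^\star\|\ge\rho\quad\text{for all }t\le e^{\theta L}.$$

*(b) Suppose that $W(0)$ is consistent, or that $W(0)=0$ and Assumption 1 holds. For all large $L$, $W(t)\to W^\star$ as $t\to\infty$. Moreover, for every $\theta>\mathcal E^\star$,*

$$\lim_{L\to\infty}\ \sup_{t\ge e^{\theta L}}\|W(t)-W^\star\|=0 .$$

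*Proof Sketch.* Near $W^\star$, the gradient comes from rare prompts on which the parent is in doubt, which gives (a). For (b), contests between two candidates always pull $W$ toward $W^\star$. Contests among three can push it away, but we show that their contribution is exponentially smaller. The full proof is in Appendix C.5. $\square$

> **Takeaway 3.** To exponential order, the time needed to learn BMA is the reciprocal of BMA's error probability on the training prompts.

## 4 Dirichlet Kernels: From $\log\pi$ to $\pi$

Wei et al. draw the rows of $\pi$ independently from $\mathrm{Dirichlet}(\alpha\mathbf 1_d)$, with $\alpha=0.1$. Let $K=\mathrm{diag}(\mu)(\pi-\mathbf 1\mu^\top)$ be the centered parent-child co-occurrence matrix.

**Theorem 4.** *Fix $H$ and $\alpha>0$, and let $d\to\infty$. With probability tending to one, Assumption 1 holds, the angle between $W_{\rm mm}$ and $K$ is $o(1)$, and*

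$$\mathcal E(W_{\rm mm})\le\max_{0\le u<1}\big\{\log(1+u)+\alpha\log(1-u^2)\big\}+o(1),\qquad \mathcal E^\star\ge\log\frac{\alpha\,\Gamma(\alpha)^2}{\Gamma(\alpha+\frac12)^2}-o(1).$$

See Appendix C.6 for the proof. The maximum is below $\log2$ for every $\alpha$, while the second bound is $\log(1/\alpha)-O(1)$ as $\alpha\to0$.

At $\alpha=0.1$ the two values are about $0.488$ and $1.406$. To reach the same small error, the max-margin rule thus needs over $2.8$ times as many test demonstrations as the rule learned from one-shot prompts. The factor diverges as $\alpha\to0$.

> **Takeaway 4.** On these kernels one-shot training learns $\log\pi$, while many-shot training first learns a score linear in $\pi$, whose exponent is below one bit per demonstration.

## A Notation and Related Work

**Notation.** Matrix norms and inner products are Frobenius unless marked. The norm $\|\cdot\|_\infty$ is the largest absolute entry. Constants $C,c>0$ may change from line to line and never depend on $L$ or $t$. Each tree has probability $w=1/(H-1)!$. For an instance, we write

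$$\varepsilon=1-a_p,\qquad m_j=S_p-S_j=L\langle W,\hat\Delta_j\rangle,\qquad \hat\Delta_j=\frac1L\sum_{l\le L}(e_{x^l_p}-e_{x^l_j})e_{x^l_h}^\top .$$

Then $\mathbb E_g\hat\Delta_j=\Delta_{g,j}$ and $\|\hat\Delta_j\|\le\sqrt2$. We set $U=W-W^\star$ and $u_j=\sum_{l\le L}U(x_j^l,x_h^l)$. Stars denote values at $W^\star$, so $a_j^\star\propto a_je^{-u_j}$.

**Related Work.** The task, the model and the BMA construction are due to Wei et al. Nichani et al. (2024) and Chen et al. (2024) prove that training finds a causal structure shared by all prompts. Here the structure changes with the prompt, and training must find the rule that infers it. Ildiz et al. (2024) recover a finite attention matrix by gradient descent when the attended token is itself the label, which makes the loss convex. In our task that token is observed only through $\pi$, and convexity is lost. Differentiating a mixture likelihood toward another mixture, as we do in Theorem 1, is a classical device (Lindsay, 1983).

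Max-margin bias is known for separable classification (Soudry et al., 2018) and for attention (Tarzanagh et al., 2023). Our comparison of log-loss with path length follows Nacson et al. (2019) and Lyu & Li (2020). In those works the max-margin direction is the final state, whereas here it is a long transient. Lyu et al. (2024) obtain a different change of implicit bias from large initialization and weight decay.

Boursier & Boyer (2025) compare finite-prompt and infinite-prompt training over bounded times by Grönwall's inequality. We use such a comparison as a first step, and then continue to exponential times. For linear attention and linear regression, longer training prompts reduce the bias of the learned predictor (Zhang et al., 2024), in contrast to what we find. Error exponents for learning Markov trees were studied by Tan et al. (2011).

## B Conclusion

All the losses $F_L$ are minimized by BMA, but they teach it at very different speeds. One demonstration teaches it at a geometric rate. Many demonstrations teach another rule first, for a time exponential in their number.

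**Broader Implications.** Near-optimal loss and correct attention maps on the training distribution do not show that a model is Bayesian. In this task, the Bayesian rule is learned from the prompts that leave the structure in doubt.

**Limitations and Future Work.** We train only the key-query block, on the population loss. The experiments of Wei et al. use Adam and an output softmax, so our theorems suggest an explanation of their Figure 5 without describing those runs. Theorems 2 and 3 are asymptotic in $L$ for a fixed kernel, and Theorem 4 is asymptotic in $d$. We do not settle intermediate values of $L$, or many-shot training from zero without Assumption 1.

## C Definitions and Proofs

### C.1 Proof of Lemma 1

(a) In the joint law of the tree, the demonstrations and $x^{L+1}_{1:h-1}$, the variable $\mathrm{pa}(h)$ appears only in the factor $\prod_{l\le L}\pi(x_h^l|x^l_{\mathrm{pa}(h)})$. Hence $a^\star$ is its posterior, and $f^\star$ is the conditional law of $x_h^{L+1}$. Adding a constant to a column of $W$ shifts all scores equally, so the columns of $\nabla F_L$ sum to zero.

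(b) If $W$ has constant columns, both sides of the formula vanish. Otherwise each $X_j$ takes both signs, because every sequence has positive probability. Cramér's theorem then gives the exponent $\sup_{\lambda\ge0}\{-\log\mathbb E_ge^{-\lambda X_j}\}$ for both events $\{m_j\le0\}$ and $\{m_j<0\}$. There are finitely many pairs $(g,j)$, so the formula follows. Near such a $W$, the suprema are attained in a common bounded interval, which gives finiteness and continuity.

At $W^\star$ we have $\mathbb E_gX_j=\mathbb E_g\mathrm{KL}(\pi_p\|\pi_j)>0$, so $W^\star$ is consistent and $\mathcal E^\star>0$. Finally, $\mathrm{err}_n(W)$ is at least the expected number of errors of the maximum a posteriori rule. That rule errs whenever some $m_j^\star<0$, so $\mathcal E(W)\le\mathcal E^\star$. $\square$

We record one consequence. Let $\dot f$ be the derivative of $f$ in a direction $D$. Since $f^\star$ is the conditional law of the target and $\sum_y\dot f(y)=0$,

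$$\langle\nabla F_L,D\rangle=\sum_h\mathbb E\sum_y\frac{(f(y)-f^\star(y))\,\dot f(y)}{f(y)}.\tag{1}$$

### C.2 Two Auxiliary Lemmas

Given the tree, the last sequence is independent of $a$. For a fixed probability vector $a$, define the following averages over the last sequence, where $i,j$ are rivals:

$$\varphi_g(a)=\mathbb E_g\mathrm{KL}(\pi_p\|f),\qquad \kappa_j(a)=a_j\,\mathbb E_g\sum_y\frac{(\pi_j-f)(f-\pi_p)}f,$$

$$Q_{ij}=\mathbb E_g\sum_y\frac{(\pi_i-\pi_p)(\pi_j-\pi_p)}{\pi_p},\qquad \kappa_j^0(a)=a_j\sum_{i\ne p}Q_{ij}a_i .$$

**Lemma 2.** *We have $F_L=w\sum_g\mathbb E_g\varphi_g(a)$ and*

$$-\nabla F_L=Lw\sum_g\mathbb E_g\sum_{j\ne p}\kappa_j(a)\hat\Delta_j,\qquad \sum_{j\ne p}\kappa_j(a)=a_p\,\mathbb E_g\sum_y\frac{(f-\pi_p)^2}f.\tag{2}$$

*Uniformly in $a$, we have $\varphi_g\asymp\varepsilon^2$, $\kappa_j=\kappa_j^0+O(\varepsilon^3)$ and $\sum_{j\ne p}\kappa^0_j=2\varphi_g+O(\varepsilon^3)$. In particular, $\|\nabla F_L\|\le CLF_L$.*

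*Proof.* Since $\partial f/\partial S_j=a_j(\pi_j-f)$, the expression defining $\kappa_j$ equals $\partial\varphi_g/\partial S_j$, also for $j=p$. These derivatives sum to zero, which gives (2).

We have $f\ge\min\pi>0$ and $f-\pi_p=\sum_{i\ne p}a_i(\pi_i-\pi_p)=O(\varepsilon)$. Taylor's formula gives the two expansions and $\varphi_g\le C\varepsilon^2$.

For the lower bound, choose $s,s'$ with different rows. With positive probability, $x_p=s$ and all rivals equal $s'$. On this event $f-\pi_p=\varepsilon(\pi(\cdot|s')-\pi(\cdot|s))$, and Pinsker's inequality gives $\varphi_g\ge c\varepsilon^2$. $\square$

Let $P_g$ be the law of $(x_1,\dots,x_h)$ given the tree. For a law $\nu$ on $[d]^h$, put

$$I_{g,j}(\nu)=\mathrm{KL}(\nu\|P_g)+2(\mathbb E_\nu X_j)_+,\qquad J(W)=\min_{g,j}\min_\nu I_{g,j}(\nu).$$

The function $J$ is continuous. By strict convexity, $I_{g,j}$ has a unique minimizer $\nu_j$.

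We use the method of types (Cover & Thomas, 2006, Section 11.1). There are $L^{O(1)}$ possible empirical laws $\nu$ of $L$ draws from $P_g$, and each has probability $L^{O(1)}e^{-L\,\mathrm{KL}(\nu\|P_g)}$. Every law is within $O(1/L)$ of an empirical one, and a change of that size alters $L\,\mathrm{KL}$ by $O(\log L)$.

**Lemma 3.** *(a) Uniformly on bounded sets, $F_L(W)=L^{O(1)}e^{-LJ(W)}$.*

*(b) $J(W)\le\mathcal E^\star=J(W^\star)$.*

*(c) If $W$ is consistent, then $J(W)>0$ and $\mathbb E_{\nu_j}X_j\ge0$. Moreover, $\nu_i\ne\nu_j$ for distinct rivals of the same instance.*

*Proof.* (a) For each rival $j$, we have $\frac12e^{-(m_j)_+}\le\varepsilon\le\sum_{i\ne p}e^{-(m_i)_+}$. Thus $F_L\asymp\sum_{g,j}\mathbb E_ge^{-2(m_j)_+}$ by Lemma 2. Now sum over types.

(b) Write $2z_+=\max_{0\le\lambda\le2}\lambda z$. The minimax theorem and the Gibbs variational principle give

$$\min_\nu I_{g,j}(\nu)=\max_{0\le\lambda\le2}\{-\log\mathbb E_ge^{-\lambda X_j}\},$$

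with a saddle point $(\nu_j,\lambda_j)$ at which $\nu_j\propto P_g\,e^{-\lambda_jX_j}$. Hence $J\le\mathcal E\le\mathcal E^\star$. At $W^\star$ we have $\mathbb E_ge^{-X_j}=1$, so by concavity the supremum over $\lambda\ge0$ is attained in $[0,1]$. Therefore $J(W^\star)=\mathcal E^\star$.

(c) If $\mathbb E_gX_j>0$, the maximum is positive, so $\lambda_j>0$. Since $\lambda_j$ maximizes $\lambda\,\mathbb E_{\nu_j}X_j$ on $[0,2]$, this mean is nonnegative.

If $\nu_i=\nu_j$, then $\lambda_iX_i-\lambda_jX_j$ is constant on $[d]^h$. Taking $x_i=x_j=x_p$ shows that the constant is zero. Taking only $x_i=x_p$ then shows that $X_j\equiv0$, which contradicts consistency. $\square$

### C.3 Proof of Theorem 1

Define

$$\Psi(W)=\sum_{s,y}\big(e^{-U(s,y)}-1+U(s,y)\big).$$

Each summand is nonnegative and at least $|U(s,y)|-1$. On bounded sets, $\Psi\asymp\|U\|^2$.

Take the entrywise direction $D=e^{-U}$. Because $L=1$, the derivative of $S_j$ in this direction is $e^{-u_j}$. With $Z=\sum_ja_je^{-u_j}$, we have $a_je^{-u_j}=Za_j^\star$. Hence

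$$\dot f=\sum_ja_j(e^{-u_j}-Z)\pi_j=Z(f^\star-f).$$

The entries of $\nabla F_1$ sum to zero, so (1) gives

$$\frac{d\Psi}{dt}=-\langle\nabla\Psi,\nabla F_1\rangle=\langle e^{-U},\nabla F_1\rangle=-\sum_h\mathbb E\Big[Z\sum_y\frac{(f-f^\star)^2}f\Big]\le0.\tag{3}$$

Thus $\|U\|_\infty\le R:=\Psi(W(0))+1$ for all time, and $Z\ge e^{-R}$.

Keep only $h=3$ in (3), where $f-f^\star=(a_1-a_1^\star)(\pi_1-\pi_2)$. The scores are bounded, so $|a_1-a_1^\star|\ge c|u_1-u_2|$. Every value of $(x^1_1,x_2^1,x_3^1,x_1^2,x_2^2)$ has positive probability. Therefore

$$\langle\nabla\Psi,\nabla F_1\rangle\ge c\sum_{s,s',y}\big(U(s,y)-U(s',y)\big)^2=2cd\,\|U\|^2\ge c'\Psi,$$

where the equality uses that the columns of $U$ sum to zero. So $\Psi$, and with it $\|U\|^2$, decays exponentially.

For gradient descent, note that $\|\nabla F_1\|\le C\|U\|$ on the initial sublevel set of $\Psi$, since $\nabla F_1(W^\star)=0$. A step of small size $\beta$ therefore multiplies $\Psi$ by at most $1-c'\beta+C\beta^2<1$. $\square$

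### C.4 Proof of Theorem 2

We first draw out the consequences of Assumption 1.

**Lemma 4.** *Under Assumption 1, the following hold for every instance.*

*(a) $\Delta_{g,j}=K-K_{g,j}$ with $\|K_{g,j}\|\le\sigma\|K\|$.*

*(b) $Q_{ij}>0$ for all rivals $i,j$.*

*(c) If $a_p\ge1/H$, then $\sum_{j\ne p}|\kappa_j|\le(32H^2M^2/b)\sum_{j\ne p}\kappa_j$.*

*Proof.* (a) The kernel $\tilde\pi\pi$ equals $(1-\eta)\mathbf 1\mu^\top$ plus $\eta$ times a kernel preserving $\mu$. So $\pi$ and its adjoint $\tilde\pi$ have norm at most $\sqrt\eta$ on the mean-zero functions in $L^2(\mu)$. Hence $B=\pi-\mathbf 1\mu^\top$ has Euclidean operator norm at most $\sigma$.

Suppose that $h$ and $j$ lie $k\ge1$ and $k'\ge0$ steps below their last common ancestor. Since $B\mathbf 1=0$ and $\mu^\top B=0$, the joint law of $(x_j,x_h)$ is

$$(\pi^{k'})^\top\mathrm{diag}(\mu)\,\pi^k=\mu\mu^\top+(B^\top)^{k'}KB^{k-1}.$$

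The parent has $(k,k')=(1,0)$, and every rival has $k+k'\ge2$. This proves (a).

For the other parts, draw $y\sim\mu$ independently of the sequence, and set $r_j=r(x_j,y)$. Each $r_j$ has mean one. Root the tree at $p$, so that each step away from $p$ follows $\pi$ or $\tilde\pi$. Condition on $y$ and on all tokens outside the subtree of a rival $i$. By the definition of $\eta$, the conditional mean of $r_i$ is at least $1-\eta$. Of two distinct rivals, one lies outside the subtree of the other. Therefore

$$\mathbb E[r_i\mid x_p,y]\ge1-\eta,\qquad \mathbb E[r_ir_j\mid x_p,y]\ge(1-\eta)^2,\tag{4}$$

where the case $i=j$ follows from Jensen's inequality. Note also that $\eta\le\sigma^2\le b/8$.

(b) Expanding the product gives $Q_{ij}=\mathbb E[r_ir_j/r_p]-1$. Moreover,

$$\mathbb E[1/r_p]=1+\mathbb E[(1-r_p)^2/r_p]\ge1+b/2.$$

By (4), $Q_{ij}\ge(1-b/4)(1+b/2)-1>0$.

(c) Put $\bar r=\sum_{j<h}a_jr_j$ and $z=\varepsilon M$. Then $r_p/H\le\bar r\le r_p+z$ and $|\bar r-r_p|\le z$. Also,

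$$\sum_{j\ne p}\frac{a_j|r_j-\bar r|}{\bar r}\le\min\Big\{\frac{Hz}{r_p},2\Big\}\le\frac{2Hz}{r_p+z}.$$

Since $\kappa_j=a_j\mathbb E[(r_j-\bar r)(\bar r-r_p)/\bar r]$, we obtain

$$\sum_{j\ne p}|\kappa_j|\le2HM^2\varepsilon^2\,\mathbb E\frac1{r_p+z}.$$

On the event $\{r_p\le\frac12\}$, (4) gives $\mathbb E[\bar r-r_p\mid x_p,y]\ge\varepsilon/4$. By (2) and Jensen's inequality,

$$\sum_{j\ne p}\kappa_j\ge\frac{\varepsilon^2}{16H}\,\mathbb E\frac{\mathbf 1\{r_p\le\frac12\}}{r_p+z}\ge\frac{b\,\varepsilon^2}{16H}\,\mathbb E\frac1{r_p+z}.$$

The last step holds because $1/(r_p+z)$ decreases in $r_p$. Comparing the two bounds proves (c). $\square$

Now rescale by setting $V=LW$, $\tau=L^2t$ and $\Phi_L(V)=F_L(V/L)$. Then $dV/d\tau=-\nabla\Phi_L(V)$. Put

$$q(V)=\min_{g,j}\langle V,\Delta_{g,j}\rangle,\qquad \gamma=1/\|W_{\rm mm}\|,\qquad \gamma_0=\|K\|/5 .$$

By duality, the point of least norm in the convex hull of the $\Delta_{g,j}$ is $\gamma^2W_{\rm mm}$, of norm $\gamma$. In particular, $q(V)\le\gamma\|V\|\le\sqrt2\|V\|$.

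**Step 1: Leaving the origin.** Let $\Phi_\infty$ be $\Phi_L$ with each $\hat\Delta_j$ replaced by $\Delta_{g,j}$. Consider the closed convex cone

$$\mathcal C=\{\lambda(K+E):\lambda\ge0,\ \|E\|\le\|K\|/4\}.$$

By Lemma 4(a), on $\mathcal C$ we have $q(V)\ge\lambda\|K\|^2/2\ge2\gamma_0\|V\|$. This implies $\gamma\ge2\gamma_0$. It also shows that $\mathcal C$ lies in the open set $\mathcal O$ where, in the limiting model, $a_p>1/H$ for every instance.

By Lemma 4(a,c) and Assumption 1, on $\mathcal O$ each matrix $\sum_{j\ne p}\kappa_j\Delta_{g,j}$ lies in $\mathcal C$. Hence so does $-\nabla\Phi_\infty$. The flow of $\Phi_\infty$ from zero thus stays in $\mathcal C$ as long as it stays in $\mathcal O$, and so it never leaves $\mathcal C$.

By (2), $\langle-\nabla\Phi_\infty,K\rangle$ is positive on $\mathcal C$, and so is bounded below on compact subsets. If $\langle V,K\rangle$ stayed bounded, the flow would stay in such a subset, which is a contradiction. So $\|V\|\to\infty$ along this flow.

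By the law of large numbers, $\nabla\Phi_L\to\nabla\Phi_\infty$ locally uniformly. These gradients are uniformly bounded, and the limit is Lipschitz. By Grönwall's inequality, the flow of $\Phi_L$ converges to that of $\Phi_\infty$ on bounded time intervals.

**Step 2: Loss and gradient at large margin.** In this step, $o(\cdot)$ refers to the limit $\|V\|\to\infty$, $\|V\|/L\to0$, uniformly over $q=q(V)\ge\gamma_0\|V\|$.

The gap $m_j$ is a sum of $L$ independent terms, each of absolute value at most $\sqrt2\|V\|/L$. Its mean is at least $q$. Hoeffding's lemma gives, for $k=2,3$,

$$\mathbb E_g\varepsilon^k\le C\sum_{j\ne p}\mathbb E_ge^{-km_j}\le Ce^{-kq+k^2\|V\|^2/L}=e^{-(k-o(1))q}.$$

For a pair $(g,j)$ attaining $q$, the variance bound gives $\mathbb E_g|m_j|\le q+\|V\|\sqrt{2/L}$. By Jensen's inequality,

$$\mathbb E_g\varepsilon^2\ge\tfrac14e^{-2\mathbb E_g|m_j|}\ge e^{-(2+o(1))q}.$$

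Thus $\Phi_L=e^{-(2+o(1))q}$, and $\mathbb E_g\varepsilon^3=o(\Phi_L)$ for every $g$.

For fixed $\zeta>0$, Hoeffding's inequality bounds the probability that $\|\hat\Delta_j-\Delta_{g,j}\|>\zeta$ by $Ce^{-c\zeta^2L}$. This is $o(\Phi_L)$, because $q=o(L)$. Since $\zeta$ is arbitrary, $\mathbb E_g[\varepsilon^2\|\hat\Delta_j-\Delta_{g,j}\|]=o(\Phi_L)$. Lemma 2 now gives

$$-\nabla\Phi_L=\sum_{g,j}w\,\mathbb E_g[\kappa_j^0]\,\Delta_{g,j}+o(\Phi_L).$$

The coefficients are nonnegative by Lemma 4(b), and they sum to $(2+o(1))\Phi_L$.

Consequently, for each $\delta\in(0,\frac12]$ there are $R,\beta>0$ with the following property. On the region $\mathcal R=\{q\ge\gamma_0\|V\|,\ R\le\|V\|\le\beta L\}$,

$$\big|\log(1/\Phi_L)-2q\big|\le\delta q,\qquad (2-\delta)\gamma\,\Phi_L\le\|\nabla\Phi_L\|\le3\Phi_L.\tag{5}$$

**Step 3: Following the flow.** By Step 1, we can fix $\tau_0$ such that, for all large $L$, the point $V_0=V(\tau_0)$ satisfies

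$$q_0:=q(V_0)\ge\max\{1.9\gamma_0\|V_0\|,\ 3R\}.$$

The norm $\|V_0\|$ is bounded in $L$, so $V_0$ lies in the interior of $\mathcal R$.

Let $\ell$ be the path length since $\tau_0$. While the flow is in $\mathcal R$, (5) gives

$$\frac d{d\tau}\log\frac1{\Phi_L}=\frac{\|\nabla\Phi_L\|^2}{\Phi_L}\ge(2-\delta)\gamma\,\frac{d\ell}{d\tau}.$$

Integrating and using (5) again,

$$q\ge\frac{2-\delta}{2+\delta}(q_0+\gamma\ell),\qquad \|V\|\le\|V_0\|+\ell.\tag{6}$$

The fraction is at least $0.6$, so $q\ge1.14\gamma_0\|V\|$ and $\|V\|\ge q/\sqrt2>R$. The flow can therefore leave $\mathcal R$ only through $\|V\|=\beta L$, where $1/\Phi_L\ge e^{\gamma_0\beta L}$.

By (5), the derivative of $1/\Phi_L$ lies in $[\gamma^2,9]$ on $\mathcal R$. Its value at $\tau_0$ is bounded in $L$. So for large $L$, the flow stays in $\mathcal R$ until $\tau=e^{\gamma_0\beta L/2}$. From a constant time $T$ until then,

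$$\gamma^2\tau/2\le1/\Phi_L\le10\tau.$$

This is the claim about the loss.

After enlarging $T$, (5) and (6) give $\log\tau=(2+O(\delta))q$ and $\|V/q\|\le(1+O(\delta))\|W_{\rm mm}\|$. The matrix $V/q$ lies in the convex set whose point of least norm is $W_{\rm mm}$. Hence

$$\|V/q-W_{\rm mm}\|^2\le\|V/q\|^2-\|W_{\rm mm}\|^2=O(\delta).$$

Thus $2V/\log\tau=W_{\rm mm}+O(\sqrt\delta)$, with a constant that does not depend on $\delta$. Renaming $\delta$ finishes the proof. $\square$

### C.5 Proof of Theorem 3

The main step holds for every kernel.

**Lemma 5.** *Let $\mathcal K$ be a compact set of consistent matrices with the same column sums as $W^\star$. For all large $L$ and all $W\in\mathcal K$,*

$$\langle\nabla F_L(W),U\rangle\ge L^{-C}e^{-LJ(W)}\|U\|^2 .$$

*Proof.* For indices $i,j<h$, put

$$A_{ij}=a_ia_j^\star-a_ja_i^\star=a_ia_j^\star\big(1-e^{-(u_i-u_j)}\big),\qquad A'_{ij}=a_ia_j(u_i-u_j).$$

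Then $f-f^\star=\sum_{i<j}A_{ij}(\pi_i-\pi_j)$. In the direction $U$, we also have $\dot f=\sum_{i<j}A'_{ij}(\pi_i-\pi_j)$. Substituting both into (1) gives a double sum over unordered pairs. Each diagonal term is nonnegative, because $A_{ij}$ and $A'_{ij}$ have the same sign.

*Off-diagonal terms.* We have $|A_{ij}|\le(a_ia_j^\star+a_ja_i^\star)|u_i-u_j|$ and $|u_i-u_j|\le2L\|U\|$. In an off-diagonal term, the second pair contains an index outside the first. So each such term is bounded in absolute value by a sum of two expressions of the form

$$CL^2\|U\|^2\,\mathbb E[a_k^\star a_ia_j],\qquad i,j,k\text{ distinct}.$$

Since $a^\star$ is the posterior, we may replace $a_k^\star$ by $\mathbf 1\{\mathrm{pa}(h)=k\}$. Then $i$ and $j$ are distinct rivals. By the method of types,

$$\mathbb E_g[a_ia_j]\le\mathbb E_ge^{-(m_i)_+-(m_j)_+}\le L^C\exp\Big(-L\min_\nu\tfrac12\big(I_{g,i}(\nu)+I_{g,j}(\nu)\big)\Big).$$

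By Lemma 3(c), the two functionals have different unique minimizers. The minimum therefore strictly exceeds $J(W)$. Both quantities are continuous in $W$, so the gap is at least some $c_0>0$ on $\mathcal K$. The off-diagonal terms total at most

$$L^Ce^{-L(J(W)+c_0)}\|U\|^2.\tag{7}$$

*One diagonal term.* Choose $(g,j)$ attaining $J(W)$, and keep only the pair $\{j,p\}$ at that position. Put $v=u_j-u_p$, so that

$$A_{jp}A'_{jp}=a_p^\star a_pa_j^2\,v(1-e^{-v}).$$

Replace $a_p^\star$ by the indicator as before, restrict to the tree of $g$, and use $1/f\ge1$. The last sequence is then independent of the demonstrations, and $\mathbb E_g\|\pi_j-\pi_p\|^2>0$. So this term is at least

$$c\,\mathbb E_g\big[a_pa_j^2\min\{v^2,1\}\big].\tag{8}$$

Every other rival $i$ has $\mathbb E_{\nu_j}X_i>0$. Otherwise $I_{g,i}(\nu_j)=\mathrm{KL}(\nu_j\|P_g)\le J(W)$, which would force $\nu_i=\nu_j$. By Lemma 3(c), we also have $\mathbb E_{\nu_j}X_j\ge0$. Consequently, on any type within $O(1/L)$ of $\nu_j$, all gaps $m_i$ are at least $-C$, and

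$$a_p\ge c,\qquad a_j\ge c\,e^{-L\mathbb E_{\nu_j}X_j}.$$

Such a type has probability at least $L^{-C}e^{-L\,\mathrm{KL}(\nu_j\|P_g)}$.

It remains to find such a type on which $v$ is not small. The columns of $U$ sum to zero, so $|U(s,y)-U(s',y)|\ge\|U\|_\infty$ for some $s,s',y$. Fix $L-1$ demonstrations whose type is within $O(1/L)$ of $\nu_j$. Complete them in two ways, once with $x_j=x_p$ and once with $(x_j,x_p,x_h)=(s,s',y)$. The two values of $v$ differ by at least $\|U\|_\infty$, so one of them has $|v|\ge\|U\|_\infty/2$.

Since $U$ is bounded on $\mathcal K$, that type contributes at least $L^{-C}e^{-LJ(W)}\|U\|^2$ to (8). For large $L$ this is at least twice (7). $\square$

**Proof of (a).** Fix $\theta'\in(\theta,\mathcal E^\star)$. By Lemma 3(b) and continuity, we can choose $\rho<\|W(0)-W^\star\|/2$ such that $J\ge\theta'$ on the ball of radius $2\rho$ about $W^\star$. By Lemmas 2 and 3(a), the speed of the flow in that ball is at most $L^Ce^{-\theta'L}$. Moving from distance $2\rho$ to distance $\rho$ takes time at least $\rho L^{-C}e^{\theta'L}$. This exceeds $e^{\theta L}$ for large $L$.

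**Proof of (b).** In both cases there are constants $R,c_1>0$ and, for each large $L$, a time $t_0\le e^{\mathcal E^\star L}$ such that

$$\|U(t_0)\|\le R,\qquad F_L(W(t_0))\le e^{-c_1L}.$$

If $W(0)$ is consistent, take $t_0=0$ and use Lemma 3. If $W(0)=0$, take $t_0=e^{cL}/L^2$ in Theorem 2, after decreasing $c$ below $\mathcal E^\star$.

Let $\mathcal K$ consist of the matrices with the column sums of $W^\star$ that satisfy $\|U\|\le R+1$ and $J\ge c_1/2$. This set is compact. Its members are consistent, because $\mathbb E_gX_j\le0$ would give $I_{g,j}(P_g)=0$.

For large $L$, Lemma 3(a) shows that $J\ge3c_1/4$ wherever $\|U\|\le R+1$ and $F_L\le e^{-c_1L}$. In particular, $W(t_0)\in\mathcal K$. While the flow is in $\mathcal K$, neither $F_L$ nor $\|U\|$ increases, the latter by Lemma 5. Both inequalities defining $\mathcal K$ thus remain strict, and the flow never leaves it. Lemma 5 and $J\le\mathcal E^\star$ now give

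$$\|U(t)\|\le R\exp\big(-L^{-C}e^{-\mathcal E^\star L}(t-t_0)\big)\quad\text{for }t\ge t_0 .$$

Both claims follow. $\square$

### C.6 Proof of Theorem 4

In this proof, constants do not depend on $d$. Write $\pi(y|s)=\xi_{sy}/\sum_z\xi_{sz}$, where the $\xi_{sy}$ are independent Gamma variables with shape and rate $\alpha$. Let $\xi,\xi'$ be two further independent copies. All exceptional probabilities below are summable in $d$, so we may argue along a fixed sequence of kernels that avoids them for large $d$.

**Step 1: The assumption holds.** Put $\zeta=d^{-1/3}$. With high probability:

- $\max\xi_{sy}\le C\log d$;
- every row sum and column sum lies in $d(1\pm\zeta)$, by Bernstein's inequality;
- for all $s,y$, both $\sum_z\xi_{sz}\xi_{zy}$ and $\sum_z\xi_{zs}\xi_{zy}$ are at least $d(1-\zeta)$.

For the last item, drop $z\in\{s,y\}$. The remaining terms $Y_z$ are independent and nonnegative, with mean at least one and bounded second moment. Apply the bound $\mathbb P(\sum Y_z\le\mathbb E\sum Y_z-u)\le\exp(-u^2/(2\sum\mathbb EY_z^2))$ of Maurer (2003).

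It follows that $\pi^2\ge(1-O(\zeta))/d$ entrywise, and hence $\mu\ge(1-O(\zeta))/d$. So $\mu$ is a multiple of the uniform law plus a nonnegative remainder of mass $O(\zeta)$. Applying $\pi$ once more gives $\mu=(1+O(\zeta\log d))/d$. Therefore

$$\omega\to1,\qquad \eta=O(\zeta\log d),\qquad M=O(\log d),\qquad \max_{s,y}|r(s,y)-\xi_{sy}|\to0 .$$

Also $b\to\mathbb P(\xi\le\frac12)>0$. So Assumption 1 holds for large $d$.

The matrix $W_{\rm mm}$ is a positive multiple of a convex combination of the $\Delta_{g,j}$. By Lemma 4(a), that combination is $K-\bar K$ with $\|\bar K\|\le\sigma\|K\|$. This proves the claim about the angle.

**Step 2: The limiting law of the scores.** Fix an instance and a rival $j$. As before, draw $y\sim\mu$ independently and put $r_j=r(x_j,y)$.

For a bounded Lipschitz function $\psi$, Hoeffding's inequality gives $\sum_s\mu(s)\psi(r(s,y))\to\mathbb E\psi(\xi)$, uniformly in $y$. By the $L^2(\mu)$ bound in the proof of Lemma 4(a), bounded functions of $x_j$ and of $x_p$ have covariance $O(\sqrt\eta)$. Applying both facts to a countable convergence-determining family of test functions shows that $(r_j,r_p)$ converges in law to $(\xi',\xi)$.

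The variables $r_j$ and $r_p$ are nonnegative and have mean one, as do their limits. They are therefore uniformly integrable.

Replacing $y$ by the true token $x_h$ reweights the law by $r_p$. Hence $(r(x_j,x_h),r(x_p,x_h))$ converges in law to $(\xi',\hat\xi)$. Here $\hat\xi$ is independent of $\xi'$ and is Gamma with shape $\alpha+1$ and rate $\alpha$.

**Step 3: The Bayesian score.** At $W^\star$, uniform integrability gives

$$\mathbb E_ge^{-X_j/2}=\mathbb E\sqrt{r_jr_p}\to(\mathbb E\sqrt\xi)^2=\frac{\Gamma(\alpha+\frac12)^2}{\alpha\,\Gamma(\alpha)^2}.$$

This holds for each of the finitely many pairs $(g,j)$. Lemma 1(b) gives the bound on $\mathcal E^\star$.

**Step 4: The max-margin score.** By scale invariance we may take $W=d^2(K-\bar K)$. Uniformly over entries, $d^2K=r-1+o(1)$. For every $i<h$, the law of $(x_i,x_h)$ is at most $M\,\mu\otimes\mu$. Hence

$$\mathbb E_g\big(d^2\bar K(x_i,x_h)\big)^2\le CMd^2\sigma^2\|K\|^2\le CM^3\sigma^2\to0 .$$

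So $X_j$ converges in law to $X=\hat\xi-\xi'$.

Let $\lambda_d\ge0$ minimize $\mathbb E_ge^{-\lambda X_j}$. The minimum is at most one and $\mathbb P(X<-1)>0$, so the sequence $\lambda_d$ is bounded. Fatou's lemma along convergent subsequences gives

$$\limsup_{d\to\infty}\mathcal E(W_{\rm mm})\le\sup_{\lambda\ge0}\{-\log\mathbb Ee^{-\lambda X}\}.$$

For $u=\lambda/\alpha<1$, we have $\mathbb Ee^{-\lambda X}=(1+u)^{-\alpha-1}(1-u)^{-\alpha}$. For $u\ge1$ the expectation is infinite. This is the stated bound, and the maximum is attained at $u=1/(2\alpha+1)$. $\square$
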